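# Online bin covering with several colorings: a classification of class constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online bin covering of unit sized items, where every item has a color in each of $d$ colorings. A bin is covered if some of its items form a prescribed pattern of equal and distinct colors. The pattern is fixed, and the competitive ratio is measured as a function of the number $n$ of items. We show that the best randomized ratio is polylogarithmic if the color classes of the pattern form a laminar family, and is $\Omega(\sqrt n)$ otherwise. For a laminar pattern of height $h$ with no two identical items, the ratio is $(\log n)^{h-1+o(1)}$. It is constant for $h=1$, while for $h\ge2$ every deterministic algorithm has ratio $\Omega(\sqrt n)$. For two colorings we classify all requirements given by a finite list of patterns: the randomized ratio is either $O(\log^2 n)$ or $\Omega(\sqrt n)$, a finite test decides which, and both bounds are attained.

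## 1 Introduction

Suppose that units of bandwidth are offered to a provider one at a time, and each must be given to a client at once. A unit has several attributes, such as its operator, its satellite and its ground station. A service contract asks for units that differ in some attributes, to guard against failures, and agree in others, so that they can be used together. One contract asks for $k$ distinct satellites. A second asks for two operators, each supplying two distinct satellites. A third asks for a main link, a backup that shares only its satellite, and a backup that shares only its ground station. The provider offers one contract and wishes to serve as many clients as possible.

The first contract is an instance of class constrained bin covering (CCBC), introduced by Epstein, Imreh and Levin [12], and its competitive ratio does not depend on the length of the input. We will see that the ratio of the second is $\Theta(\log n)$, and that of the third is $\Theta(\sqrt n)$. Our goal is to determine which contracts can be served well online.

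Formally, an *item* has $d$ colors, one in each *coordinate*. Colors of different coordinates are regarded as distinct, so we may treat an item as a set of $d$ colors. Different items may have identical colors. A *pattern* $P$ is a finite non-empty collection of items, which we call its *rows*, and $V(P)$ denotes its set of colors. A *copy* of $P$ is a collection of items obtained from $P$ by renaming the colors of each coordinate injectively.

A *requirement* is a finite non-empty list of patterns, and $w$ denotes the largest number of rows in one of them. A collection of items is *valid* if it contains a copy of a pattern of the list. A bin is *covered* if its contents are valid, and the profit of a packing is the number of covered bins. Requirements express exactly the conditions that are preserved by adding items, ignore the names of colors, and have minimal valid sets of bounded size. In CCBC we have $d=1$, and the list consists of the patterns with $B$ rows and at least $k$ colors.

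An online algorithm $\mathcal A$ packs each item irrevocably on arrival. It may discard an item by placing it in a bin of its own. We write $\mathcal A$ also for its profit, and OPT for the optimal offline profit. Let $\mathcal R(n)$ be the infimum of the values $R$ for which some randomized online algorithm satisfies $\mathrm{OPT}\le R\cdot E[\mathcal A]$ on all inputs of at most $n$ items. The adversary is oblivious. All hidden constants depend on the requirement. The inputs in our lower bounds have $\mathrm{OPT}\ge n^{\Omega(1)}$, so an additive constant in the definition would not change the results.

The *class* $P_x$ of a color $x$ is the set of rows containing $x$. Two classes *cross* if they intersect and neither contains the other. A pattern is *laminar* if no two classes cross, and *simple* if no two rows are identical. The *height* of a laminar pattern is the largest number of sets in a chain $P=U_0\supsetneq U_1\supsetneq\cdots$, where $U_1,U_2,\dots$ are classes of at least two rows. The height is at most $d+1$. The first two contracts above have heights 1 and 2, and the third is not laminar.

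**Related work.** Online bin covering has competitive ratio 2 [3, 9]. For $d$-dimensional vector covering, Alon et al. [1] gave ratios arbitrarily close to $2d$, and Balogh, Epstein and Levin [5] proved a lower bound of $d+1$. The latter paper also shows that three models of black and white covering admit no finite ratio. For CCBC, a lower bound of $1+H_{k-1}$ and an upper bound of $O(k)$ were proved in [12], where $H_t$ is the $t$-th harmonic number. Fischer and Röglin [14] studied the problem on random inputs. We do not attempt to improve the dependence on $k$.

Another line of work concerns online packing of disjoint set covers [7, 11] and, more generally, of polymatroid bases. For these, Chandrasekaran, Chekuri and Zhu [8] obtained a ratio of $O(\log^2 r)$, where $r$ is the rank. Their result handles conditions that count distinct colors. It does not handle conditions that require colors to agree, since an item may then become more valuable as its bin fills. We are not aware of an earlier classification of such conditions.

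Laminar patterns correspond to the *hierarchical queries* of database theory. These queries and their variants govern dichotomies for probabilistic databases [10], parallel query evaluation [16] and evaluation under updates [6]. Our proofs do not use those results. The known tools that we do use are color coding [2], random guessing of a scale [4], representative sets [15, 17], sunflowers [13] and Yao's principle [18]. The idea of hiding a scale until the first items have been packed comes from the harmonic lower bound of [12].

**Paper outline.** In Section 2 we treat requirements consisting of one pattern $P$, for every $d$. For simple patterns the results are as follows.

| Simple pattern $P$ | Deterministic ratio | Randomized ratio |
|---|---|---|
| laminar, height 1 | $\Theta(1)$ | $\Theta(1)$ |
| laminar, height $h\ge2$ | $\Omega(\sqrt n)$ | $\Omega\big((\frac{\log n}{\log\log n})^{h-1}\big)$ and $O(\log^{h-1}n)$ |
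| not laminar | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ and $O(n^{1-1/(w-1)})$ |

The last row and the randomized upper bounds also hold for patterns that are not simple. For balanced nested constraints with $h$ levels, such as the second contract, the randomized ratio is exactly $\Theta(\log^{h-1}n)$. In Section 3 we turn to arbitrary requirements. We give a condition that implies a ratio of $O(\log^d n)$, and prove that for $d=2$ its failure implies a ratio of $\Omega(\sqrt n)$. Section 4 lists the remaining questions.

## 2 Requirements with one pattern

### 2.1 Algorithm First fit (FF)

Let $P$ be a simple pattern of height 1 with $w\ge2$ rows (the case $w=1$ is trivial). In each coordinate the rows are either all equal or pairwise distinct. Items that differ in a coordinate of the first kind never belong to the same copy. We therefore split the input by these coordinates, pack each part separately, and ignore these coordinates from now on. At least one coordinate remains, and a bin is covered exactly when it has $w$ pairwise disjoint items.

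We extend the notion of usefulness of [12]. An item $e$ is *useful* for an uncovered bin if some set of at most $(w-1)d$ colors is disjoint from $e$ and meets every item of the bin. In particular, every item is useful for an empty bin. FF packs each item into the first uncovered bin for which it is useful.

We need the skew form of Bollobás' theorem [15]: if $|A_i|\le a$, $|Y_i|\le b$ and $A_i\cap Y_i=\emptyset$ for $1\le i\le t$, and $A_i\cap Y_j\neq\emptyset$ whenever $i<j$, then $t\le\binom{a+b}{a}$.

**Theorem 1** *For a simple pattern of height 1, $\mathrm{OPT}\le\binom{wd}{d}\cdot\mathrm{FF}$.*

**Proof** Apply the cited theorem to the items of a bin and the sets that witnessed their usefulness. It shows that no bin receives more than $\binom{wd}{d}$ items.

Consider one part of the input, and let $j$ be its first bin that is uncovered at the end (possibly an empty bin). Suppose that some copy of $P$ has no item in bins $1,\dots,j-1$. An item $e$ of this copy that is not in bin $j$ was not useful for bin $j$. Hence bin $j$ has an item disjoint from the other $w-1$ items of the copy, and we replace $e$ by it. After at most $w$ replacements we have a copy inside bin $j$, a contradiction. Thus each covered bin of an optimal packing uses an item from the first $j-1$ bins, all of which are covered. □

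### 2.2 Lower bound for patterns that are not laminar

Let $K$ be a set of colors. Join two rows of a pattern $G$ if they share a color outside $K$. A set of rows is *connected outside $K$* if it induces a connected graph. The *$K$-components* of $G$ are the connected components formed by the rows that are not contained in $K$.

The *sunflower* $S_m(G,K)$ consists of $m$ copies of $G$. All copies keep the colors of $K$, and every other color is replaced by a new color in each copy. It has $m|G|$ items. The $m$ copies of a $K$-component are its *petals*.

The following lemma holds for any requirement, and is used again in Section 3.

**Lemma 1** *Let $G$ be a valid pattern, some of whose $K$-components are marked. Assume that every marked component $C$ has rows $e_C,f_C$ with $e_C\cap f_C\subseteq K$. Assume also that for every $m$, every valid subset of $S_m(G,K)$ contains an entire petal of a marked component. Then $\mathcal R(n)=\Omega(\sqrt n)$.*

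**Proof** Let $m=\lfloor n/|G|\rfloor$, and let $a$ be the number of marked components. The first phase consists of the $m$ copies of $e_C$ and the $m$ copies of $f_C$, for every marked $C$. Then, for each $C$, we match the copies of $e_C$ to the copies of $f_C$ uniformly at random. The second phase completes the input to $S_m(G,K)$ so that matched items lie in the same petal. This is possible because $e_C$ and $f_C$ share no color outside $K$. We have $\mathrm{OPT}\ge m$.

Fix a deterministic algorithm. Each of its covered bins contains a matched pair. At most $2a\sqrt m$ bins receive $\sqrt m$ or more items in the first phase. A copy of $e_C$ in any other bin is matched to an item of the same bin with probability at most $1/\sqrt m$. The expected profit is therefore at most $3a\sqrt m$, and Yao's principle completes the proof. □

The difficulty is to choose $K$. A sunflower may contain unintended copies of $P$, assembled from pieces of several petals, and these may be easy to pack online. We exclude such copies by an extremal choice.

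A *conflict* is a triple of rows $(e,f,g)$ for which there are colors $x\in(e\cap g)\setminus f$ and $y\in(f\cap g)\setminus e$. Its *order* is $|e\cap f|$. A pattern has a conflict if and only if it is not laminar. Fix such a pattern $P$, and let $\kappa$ be the smallest order of a conflict in it.

The *core* of a set of rows consists of the colors common to all of them. A set of at least two rows is *prime* if it is connected outside its core. For example, the three rows of a conflict form a prime set.

**Claim 1** *Let $C$ be a maximal prime set of $P$. Every prime set that meets $C$ is contained in $C$. Every color in $V(C)\setminus\mathrm{core}(C)$ appears only in rows of $C$.*

**Proof** Adding rows can only shrink the core. Hence the union of two intersecting prime sets is prime. For the same reason, $C$ remains prime if we add a row containing a color of $V(C)\setminus\mathrm{core}(C)$. □

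**Claim 2** *Every prime set $C$ of $P$ is connected outside every set $Z$ of at most $\kappa$ colors.*

**Proof** Suppose not, and partition $C$ into its maximal subsets that are connected outside $Z$. We call these blocks. Two rows of different blocks intersect within $Z$. Call a color *shared* if it appears in more than one block, so that every shared color is in $Z$.

We first show that if $z$ is shared, then the set $C_z$ of rows of $C$ containing $z$ is a union of blocks. Otherwise, some block has rows $g\ni z$ and $e\not\ni z$ with a common color $x\notin Z$. Take a row $f\ni z$ in another block. Then $x\notin f$, so $(e,f,g)$ is a conflict. Since $e\cap f\subseteq Z\setminus\{z\}$, its order is less than $\kappa$, which is impossible.

As $C$ is prime and has at least two blocks, some shared color is outside $\mathrm{core}(C)$. Among these colors choose $z$ with $C_z$ maximal. We have $C_z\ne C$, so by primality some color $y\notin\mathrm{core}(C)$ appears in a row $g\in C_z$ and in a row $f\in C\setminus C_z$. These rows are in different blocks, so $y$ is shared. By the maximality of $C_z$, some row $e\in C_z$ does not contain $y$. Now $(e,f,g)$ is a conflict, and $e,f$ lie in different blocks. Again $e\cap f\subseteq Z\setminus\{z\}$, a contradiction. □

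**Theorem 2** *If the requirement consists of one pattern that is not laminar, then $\mathcal R(n)=\Omega(\sqrt n)$.*

**Proof** Let $\mathcal C$ be the family of maximal prime sets of $P$ that contain a conflict of order $\kappa$. By Claim 1 its members are disjoint. For $C\in\mathcal C$, fix such a conflict $(e_C,f_C,g_C)$ and put $Z_C=e_C\cap f_C\supseteq\mathrm{core}(C)$. Define
$$K=V(P)\setminus\bigcup_{C\in\mathcal C}\big(V(C)\setminus Z_C\big).$$
By Claim 1, the colors of $V(C)\setminus Z_C$ appear only in $C$. Thus $K\cap V(C)=Z_C$, and the rows belonging to no member of $\mathcal C$ are contained in $K$. By Claim 2, the $K$-components of $P$ are exactly the members of $\mathcal C$. We mark all of them and verify the last assumption of Lemma 1.

Consider a copy of $P$ in $S_m(P,K)$. Let $C$ be a largest member of $\mathcal C$, and let $X$ be its image in this copy. Then $X$ is prime and contains a conflict of order $\kappa$. Every item of the sunflower originates from a row of $P$. Let $\bar X$ be the set of rows from which the items of $X$ originate.

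The set $\bar X$ meets some $Q\in\mathcal C$. Otherwise all items of $X$ would be contained in $K$. Then $\bar X$ would contain a conflict of order $\kappa$, and that conflict would lie in a member of $\mathcal C$.

Next, we show that $\bar X\subseteq Q$. If $\bar X$ has a row outside $Q$, then Claim 1 gives $\mathrm{core}(\bar X)\subseteq\mathrm{core}(Q)\subseteq K$. Colors of $K$ are not renamed, so a color outside $\mathrm{core}(X)$ originates from a color outside $\mathrm{core}(\bar X)$. Therefore $\bar X$ is prime, contrary to Claim 1.

It follows that the colors of $K$ appearing in $X$ belong to $Z_Q$, so there are at most $\kappa$ of them. As $X$ is a copy of $C$, Claim 2 shows that $X$ is connected outside $K$. Thus $X$ lies in one petal of $Q$. Since $|X|=|C|\ge|Q|$, it is the entire petal. □

The next theorem, proved in the Appendix, shows that Theorem 2 is tight for patterns of three rows.

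**Theorem 3** *Every requirement with $w\ge2$ has $\mathcal R(n)=O(n^{1-1/(w-1)})$. The algorithm is given $n$ in advance.*

### 2.3 Lower bounds for laminar patterns

Let $P$ be simple and laminar, with height $h\ge2$, and put $D=h-1$. Fix a longest chain $P=U_0\supsetneq\cdots\supsetneq U_D$, where $U_i=P_{x_i}$ for $i\ge1$, and fix two rows $e,f\in U_D$. The *level* of a row is the largest $i$ such that the row is in $U_i$.

Let $T$ be a rooted tree whose leaves all have depth $D$. We use its nodes as new colors. For a row $r$ of level $i$ and a node $u$ of depth $i$, define the item $r[u]$ by replacing $x_1,\dots,x_i$ in $r$ with the nodes of depths $1,\dots,i$ on the path to $u$. For any path from the root to a leaf, taking every row at the node of its level gives a copy of $P$. The next lemma is a partial converse.

**Lemma 2** *Let $S$ be a copy of $P$ consisting of items of the form $r[u]$. Then there is a leaf $v$ such that $S$ contains $e[v]$, $f[v]$, and an item of the form $r[u]$ for every proper ancestor $u$ of $v$.*

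**Proof** Since $P$ is simple, $e$ and $f$ differ in some coordinate. Call the color of an item in this coordinate its *tag*. None of $x_1,\dots,x_D$ is in this coordinate, so $r[u]$ has the same tag as $r$. The class of the tag of $e$ meets $U_D$ and does not contain it, so it is a proper subset of $U_D$. Since the chain is longest, this class is $\{e\}$. Likewise, no other row has the tag of $f$.

For a collection $Y$ of items, consider all sequences $(e',f',g'_0,\dots,g'_{D-1})$ in $Y$ such that:

- $f'$ agrees with $e'$ in the coordinates of $x_1,\dots,x_D$, and
- $g'_i$ agrees with $e'$ in the coordinates of $x_1,\dots,x_i$.

Let $\Gamma(Y)$ be the set of the corresponding sequences of tags. As $S$ is a copy of $P$, we have $|\Gamma(S)|=|\Gamma(P)|$. The map $r[u]\mapsto r$ preserves tags and agreements, so $\Gamma(S)\subseteq\Gamma(P)$. Hence the two sets are equal.

Choose a row $g_i$ of level $i$ for every $i<D$. Then $S$ has a sequence as above with the tags of $(e,f,g_0,\dots,g_{D-1})$. Its first two members must be $e[v]$ and $f[v]$ for one leaf $v$. Write $g'_i=r[u]$. If $r\in U_{i+1}$, then the class of the tag of $g_i$ meets $U_{i+1}$ and is not contained in it. It then contains $U_{i+1}$, and with it both $e$ and $f$, which is impossible. So $r$ has level at most $i$. The agreement with $e[v]$ now forces $u$ to be the ancestor of $v$ at depth $i$. □

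**Theorem 4** *For a simple laminar pattern of height $h\ge2$, every deterministic online algorithm has ratio $\Omega(\sqrt n)$, and $\mathcal R(n)=\Omega\big((\log n/\log\log n)^{h-1}\big)$.*

**Proof** For the deterministic bound, let $T$ have one node at each depth less than $D$, and $wm^2+m$ leaves. Present $e[v]$ for all leaves $v$. Then present $m$ items $r[u]$ for every row $r$ of level less than $D$.

If some bin holds $m$ of the items $e[v]$, choose these $m$ leaves. Otherwise, the at most $wm$ bins holding an item of level 0 contain at most $wm^2$ of the items $e[v]$, and we choose $m$ leaves whose items are in other bins. Finally, present $r[v]$ for the chosen leaves and all $r\in U_D\setminus\{e\}$. There are $O(m^2)$ items and $\mathrm{OPT}\ge m$. By Lemma 2 the algorithm covers at most one bin.

For the randomized bound, let $M=4^s$ and $L=s+1$, and let $T$ be the complete $M$-ary tree. Choose $m_1,\dots,m_D$ independently and uniformly among the $L$ powers of two in $[\sqrt M,M]$. Put $\mu_i=m_{i+1}\cdots m_D$, with $\mu_D=1$. The input is as follows.

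1. Present $e[v]$ for every leaf $v$.
2. For $i=D-1,\dots,0$ in this order, present $\mu_i$ items $r[u]$ for every row $r$ of level $i$ and every node $u$ of depth $i$.
3. Every node of depth $i<D$ selects $m_{i+1}$ of its children, uniformly and independently. A leaf is *active* if all nodes below the root on its path are selected. Present $r[v]$ for every active leaf $v$ and every $r\in U_D\setminus\{e\}$.

There are at most $wM^D$ items. Each of the $\mu_0$ active leaves gives a copy of $P$, and there are enough items to make these copies disjoint. Thus $\mathrm{OPT}\ge\mu_0$.

Fix a deterministic algorithm and a bin $b$. For a leaf $v$, let $z_b(v)=1$ if $e[v]$ is in $b$, and $z_b(v)=0$ otherwise. For a node $u$ of depth $i<D$, let $y_b(u)$ be the sum of $z_b$ over its children, and let $p=m_{i+1}/M$. Put $z_b(u)=\min\{1,p\,y_b(u)\}$ if $b$ has an item of the form $r[u]$, and $z_b(u)=0$ otherwise. By Lemma 2 and a union bound at each node, given the first two steps, bin $b$ becomes covered with probability at most $z_b(\text{root})$.

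Let $a_i$ be the average of $E[\sum_b z_b(u)/\mu_i]$ over the nodes $u$ of depth $i$. Then $a_D=1$ and $E[\mathcal A/\mu_0]\le a_0$. Put $\delta=L^{-D}$, and fix $u$ of depth $i<D$. At most $w\mu_i$ bins have an item of the form $r[u]$. Hence the bins with $p\,y_b(u)\le\delta$ contribute at most $w\delta$ to $\sum_b z_b(u)/\mu_i$. Any other bin contributes at most
$$\frac{\min\{1/p,\;y_b(u)\}}{M\mu_{i+1}}.$$
The values $y_b(u)$ and $\mu_{i+1}$ are fixed before the items of level $i$ arrive, and are independent of $p$. For $y>0$, the sum of $\min\{1/p,y\}$ over all powers of two $p>\delta/y$ is at most $y(\log_2(1/\delta)+3)$. Averaging over the $L$ values of $p$, and then over $u$, we obtain
$$a_i\le w\delta+\frac{D\log_2L+3}{L}\cdot a_{i+1}.$$
Therefore $a_0=O((\log L/L)^D)$. Taking the largest $s$ with $wM^D\le n$ gives $L=\Theta(\log n)$, and the claim follows by Yao's principle. □

The factor $\log\log n$ can be removed for *balanced nested constraints*. Given $k_1,\dots,k_h\ge2$, take a tree of depth $h$ in which each node of depth $i-1$ has $k_i$ children. The rows of the pattern are the leaves, and the $i$-th color of a row is its ancestor at depth $i$. If $d=h$, every row has its own last color. We also allow $d=h-1\ge1$, in which case sibling rows are identical. Both versions are laminar of height $h$.

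**Theorem 5** *A balanced nested constraint with $h\geq 2$ levels has $\mathcal R(n)=\Omega(\log^{h-1}n)$.*

**Proof** Let $D=h-1$, and define $T$, $M$, $L$, the numbers $m_i$ and the active leaves as in the randomized part of the previous proof. Put $p_i=m_i/M$. An item *at* a leaf has the nodes on the path to this leaf as its first $D$ colors, and a new last color if $d=h$. First present one item at every leaf. Then present $k_h-1$ more items at every active leaf. There are at most $k_hM^D$ items, and
$$\mathrm{OPT}\ge\prod_{i=1}^D\lfloor m_i/k_i\rfloor=\Omega(m_1\cdots m_D).$$

Fix a deterministic algorithm and one of its bins. Call a leaf *good* if its first item is in this bin. Call an inner node good if it has two selected good children. A copy of the pattern uses only active leaves, and it uses all $k_h$ items at each of them. Hence the bin can be covered only if the root is good.

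Let $q(u)$ be the probability that $u$ is good, given $p_1,\dots,p_D$. If $u$ has depth $i<D$, two given children are both selected with probability at most $p_{i+1}^2$, and their subtrees are independent. Thus, summing over the children $u'$ of $u$,
$$q(u)\le\min\Big\{1,\Big(p_{i+1}\sum_{u'}q(u')\Big)^2\Big\}.$$
Let $W(u)$ be the sum of $q(u)/(p_{i+1}\cdots p_D)$ over all values of $p_{i+1},\dots,p_D$. For $y\ge0$, the sum of $\min\{1/p,py^2\}$ over all powers of two $p$ is at most $4y$. Hence $W(u)\le4\sum_{u'}W(u')$. So $W(\text{root})$ is at most $4^D$ times the number of first items in the bin. Summing over all bins and dividing by $M^DL^D$ gives $E[\mathcal A/(m_1\cdots m_D)]\le(4/L)^D$. □

### 2.4 Algorithm Nest

We describe the algorithm in the generality needed in Section 3. A pattern $P$ is *laminar outside $K$* if no two classes $P_x,P_y$ with $x,y\notin K$ cross. In this case we arrange the following sets in a tree by inclusion. The root is $P$, the other inner nodes are the distinct classes $P_x\neq P$ with $x\notin K$ and $|P_x|\ge2$, and the leaves are the rows. Let $h\le d+1$ be the largest number of inner nodes on a path from the root. For $K=\emptyset$ this is the height.

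For an inner node $u$, put $A(u)=\{x\in V(P)\setminus K:u\subseteq P_x\}$. If rows below two different children of $u$ share a color outside $K$, then this color is in $A(u)$.

The algorithm enforces distinctness of colors by color coding. Every input color receives a random *role*, chosen uniformly among the colors of $P$ in its coordinate. Every item is assigned a uniformly random row, and is discarded unless the roles of its colors are the colors of that row. The *key* of a remaining item at an inner node $u$ above its row is the tuple of its colors with roles in $A(u)$.

Items are collected in *packages* $(u,\sigma,j)$, where $u$ is an inner node, $\sigma$ is a key, and $j\ge1$ is an index. Packages are nested according to the tree, and the packages of the root are the bins. A package must be placed in a parent package as soon as it receives an item, when it is not yet known how many packages will be completed. For this reason it chooses the index of its parent from a harmonic distribution. All random choices are independent.

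**Algorithm Nest$(P,K)$**

Upon arrival of the $t$-th item:

1. Draw roles for its new colors, and draw its row $r$. Discard the item if the roles do not match $r$.
2. Let $u$ be the parent of $r$, and let $\sigma$ be the key of the item at $u$. Let $j$ count the undiscarded items so far, including this one, that have row $r$, key $\sigma$, and the same colors as this item in the roles of $r\cap K$. Put the item into package $(u,\sigma,j)$.
3. Whenever a package of a node other than the root receives its first item, it chooses an index. With probability $\frac12$ the index is 1. Otherwise it is $i\in\{1,\dots,t\}$ with probability $1/(iH_t)$. The package, with all its future contents, is put into the package of the parent node that has this index and the restricted key.

**Lemma 3** *Let $P$ be laminar outside $K$. Suppose that an input of $n\ge2$ items contains $m$ disjoint copies of $P$, all of which rename the colors of $K$ in the same way. Then the expected number of bins of Nest$(P,K)$ containing a copy of $P$ is $\Omega(m/\log^{h-1}n)$.*

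**Proof** Let $\varphi$ be the common renaming of the colors of $K$, which is not known to the algorithm. One of the $m$ copies *survives* if all its colors and items receive their own roles and rows. This has a positive probability depending only on $P$. We fix all roles and rows. It suffices to prove the bound with $m$ replaced by the number of surviving copies. Let $\lambda(u,\sigma)$ be the number of surviving copies with key $\sigma$ at $u$.

Call a package $(u,\sigma,j)$ *complete* if it contains one item assigned to each row of $u$, chosen so that items sharing a role have the same color in it, and the colors with roles in $K$ are given by $\varphi$. Colors with different roles are different, so a complete package of the root contains a copy of $P$. A package $(u,\sigma,j)$ is complete whenever it contains

- a complete package of every inner child of $u$, and
- an item agreeing with $\varphi$ for every row that is a child of $u$.

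Indeed, a role shared by two children is in $K$ or in $A(u)$.

We prove the following by induction from the bottom of the tree. There are a constant $\alpha_u\in(0,1]$ and a number $c_u\ge1$ such that, for all $\sigma$,
$$\Pr[(u,\sigma,j)\text{ is complete}]\ge\alpha_u\qquad\text{for }1\le j\le\lceil\lambda(u,\sigma)/c_u\rceil.\tag{1}$$
If all children of $u$ are rows, we take $\alpha_u=c_u=1$. Otherwise, with $v$ ranging over the inner children of $u$, we take
$$\alpha_u=\prod_v\frac{\alpha_v}{6},\qquad c_u=\max_v\frac{8H_nc_v}{\alpha_v}.$$

Fix $\sigma$ and $j$ as in (1), and write $\lambda=\lambda(u,\sigma)$. For a child that is a row, at least $\lambda\ge j$ items have this row and key $\sigma$ and agree with $\varphi$. The $j$-th of them is put into $(u,\sigma,j)$.

Now let $v$ be an inner child. Consider the packages $(v,\tau,i)$ such that $\tau$ extends $\sigma$ and $i\le\lceil\lambda(v,\tau)/c_v\rceil$. The numbers $\lambda(v,\tau)$ sum to $\lambda$, so the number $N$ of these packages is at least $\lambda/c_v>0$. Let $X$ count the complete ones. By induction $E[X]\ge\alpha_vN$. Since $X\le N$, we have $X\ge\alpha_vN/2$ with probability at least $\alpha_v/2$.

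Fix choices of the packages strictly below $v$ for which this event occurs. They determine the contents of the packages of $v$ and the times at which these are opened. The indices chosen by the packages of $v$ are still independent. If $j=1$, a complete package chooses $j$ with probability at least $\frac12$. If $j\ge2$, then $\lambda\ge jc_u/2$, and therefore
$$X\ge\frac{\alpha_v\lambda}{2c_v}\ge2jH_n.$$
Fewer than $j$ packages of $v$ are opened before the $j$-th item arrives. Thus at least $jH_n$ complete packages each choose $j$ with probability at least $1/(2jH_n)$. One of them does so with probability at least $1-e^{-1/2}>\frac13$.

In both cases, $(u,\sigma,j)$ receives a complete package of $v$ with probability at least $\alpha_v/6$. For different children these events depend on disjoint sets of random choices. This proves (1).

At the root we have $c_u=O(H_n^{h-1})$. The lemma follows by summing (1) over its keys and indices. □

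Applying Lemma 3 with $K=\emptyset$ and $m=\mathrm{OPT}$, we obtain the following.

**Theorem 6** *If the requirement consists of one laminar pattern of height $h$, then $\mathcal R(n)=O(\log^{h-1}n)$. The algorithm does not need to know $n$.*

## 3 General requirements

A list cannot be classified by examining its patterns separately. For example, let $d=2$ and require three items, no two of them identical. The list includes the pattern $(a,b'),(a,b),(a',b)$, which is not laminar. Yet this requirement is an instance of CCBC in which each pair of colors is regarded as one color. What matters is whether many copies of a difficult pattern can be regrouped into copies of an easy one.

Call a requirement *tame* if for every pattern $P$ of the list and every $K\subseteq V(P)$, some sunflower $S_t(P,K)$ has a valid subset that is laminar outside $K$. Such a subset can be reduced to at most $w$ items, so it suffices to consider $t=w$. Tameness can therefore be decided by a finite search.

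**Lemma 4** *For every $d$, a tame requirement has $\mathcal R(n)=O(\log^d n)$.*

**Proof** For every pair $(P,K)$ as in the definition, fix a valid subset $Q(P,K)$ of $S_w(P,K)$ that is laminar outside $K$. Consider the algorithms Nest$(Q(P,K),K)$, together with the algorithm that uses a single bin. We run one of these, chosen uniformly at random. Their number is constant, so it suffices to show that on each input one of them has expected profit $\Omega(\mathrm{OPT}/\log^dn)$.

The input has a family $\mathcal G$ of $\Omega(\mathrm{OPT})$ disjoint copies of one pattern $P$ of the list. Let $\nu=|V(P)|$ and $\varepsilon=1/(2w\nu^2)$, and start with $K=\emptyset$. As long as some $x\in V(P)\setminus K$ is renamed to the same color by more than $\varepsilon|\mathcal G|$ copies, keep only these copies and add $x$ to $K$. This happens at most $\nu$ times, so at the end $|\mathcal G|=\Omega(\mathrm{OPT})$. All remaining copies agree on $K$. Each of them shares a further color with at most $\nu^2\varepsilon|\mathcal G|=|\mathcal G|/(2w)$ other copies.

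While more than $|\mathcal G|/2+w$ copies are unused, we can greedily pick $w$ of them that share no further colors. These form a copy of $S_w(P,K)$. We obtain at least $|\mathcal G|/(2w)-1$ disjoint copies of $Q(P,K)$, all agreeing on $K$. If $|\mathcal G|\ge4w$, the bound follows from Lemma 3, since $h\le d+1$. Otherwise $\mathrm{OPT}=O(1)$, and the single bin suffices. □

**Lemma 5** *For $d=2$, a requirement that is not tame has $\mathcal R(n)=\Omega(\sqrt n)$.*

**Proof** Let $(P,K)$ violate the definition, and let $\mathcal V$ be the family of all valid subsets of the sunflowers $S_t(P,K)$, $t\ge1$. Call a $K$-component *bad* if it is not laminar outside $K$. Two crossing classes of colors outside $K$ lie in one $K$-component, so every member of $\mathcal V$ has a bad component. Choose $G\in\mathcal V$ whose largest bad component has the smallest possible size $s$. Mark all bad components of $G$.

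A marked component has crossing classes of two colors $x,y\notin K$, which must belong to different coordinates. It therefore has rows $(x,y')$ and $(x',y)$ with $x'\ne x$ and $y'\ne y$. These two rows are disjoint, as required in Lemma 1.

If $G\subseteq S_t(P,K)$, then $S_m(G,K)\subseteq S_{mt}(P,K)$, up to renaming colors outside $K$. Hence every valid subset of $S_m(G,K)$ has a bad component of at least $s$ rows. This component lies in one petal. That petal is then bad, so it has at most $s$ rows, and it is contained entirely in the valid subset. Lemma 1 applies. □

The two lemmas give a complete dichotomy for two colorings.

**Theorem 7** *Let $d=2$. Every tame requirement has $\mathcal R(n)=O(\log^2n)$, and every other requirement has $\mathcal R(n)=\Omega(\sqrt n)$. Some requirements have $\mathcal R(n)=\Theta(\log^2n)$, and some have $\mathcal R(n)=\Theta(\sqrt n)$.*

**Proof** It remains to give the examples. The first is a balanced nested constraint with $h=3$ and $d=2$, by Theorems 5 and 6. The second is the pattern $(a,b'),(a,b),(a',b)$, by Theorems 2 and 3. □

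**Remark 1** *For $d=1$, every requirement has $\mathcal R(n)=O(\log n)$. The requirement of two colors with two items each has $\mathcal R(n)=\Theta(\log n)$.*

**Proof** All patterns are laminar when $d=1$, so Lemma 4 applies. The lower bound is Theorem 5 with $h=2$ and $d=1$. □

The dichotomy of Section 2 persists when a size condition is added, as in CCBC.

**Remark 2** *Fix $d$, $P$ and $B$, and require a copy of $P$ and at least $B$ items. Then $\mathcal R(n)=O(\log^dn)$ if $P$ is laminar, and $\mathcal R(n)=\Omega(\sqrt n)$ otherwise.*

**Proof** If $P$ is laminar, then $B$ copies of $P$ sharing only colors of $K$ are valid and laminar outside $K$. So the requirement is tame. Otherwise we use the inputs of Theorem 2. They now have $\mathrm{OPT}\ge\lfloor m/B\rfloor$, and the bound on the online profit still holds. □

## 4 Concluding remarks

We classified single patterns for every number of colorings, and arbitrary requirements for two colorings. We did not settle arbitrary requirements for $d\ge3$. Lemma 4 holds there, but the proof of Lemma 5 does not extend, because the rows of a bad component may intersect pairwise outside $K$. It is open whether the ratio must still be either polylogarithmic or polynomial.

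For simple laminar patterns our bounds differ by a power of $\log\log n$. For laminar patterns with identical rows, and for patterns that are not laminar, the exact exponents remain open in general. Finally, our constants grow quickly with the size of the pattern. Their correct dependence on the pattern, and the extension to items of arbitrary sizes, are natural next questions.

## A Proof of Theorem 3

If the list has a pattern of one row, every item covers a bin by itself. Assume that this is not the case. The algorithm uses $p=\lceil n^{1/(w-1)}\rceil$ bins. Every item draws a tentative bin, uniformly and independently. If the item would make some uncovered bin covered, it is packed into such a bin, and we call it *decisive*. Otherwise it is packed into its tentative bin. The profit is the number of decisive items.

Fix $m=\mathrm{OPT}$ disjoint valid sets, each with between 2 and $w$ items. Such a set *points* to bin $b$ if all its items except the last to arrive have tentative bin $b$. For a fixed bin these events are independent, and each has probability at least $p^{-(w-1)}$. Since $m\le n\le p^{w-1}$, the expected number of bins to which some set points is at least
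$$p\Big(1-\big(1-p^{-(w-1)}\big)^m\Big)\ge\frac{m}{2p^{w-2}}.$$

Suppose that a set points to a bin $b$ that is uncovered at the end. If none of its items before the last is decisive, then all of them are in $b$. The last item could then cover $b$, so it is decisive. In either case the set contains a decisive item.

The sets are disjoint and each points to at most one bin. Hence at most $\mathcal A$ uncovered bins, and at most $2\mathcal A$ bins in total, have a set pointing to them. Therefore $\mathrm{OPT}\le4p^{w-2}E[\mathcal A]$, and $p^{w-2}=O(n^{1-1/(w-1)})$. □
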